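# SONET Ring Assignment with One Spare Ring

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a feasible design for a network of SONET rings joined by a federal ring, all of the same capacity. Goldschmidt, Laugier and Olinick showed that deciding whether two rings suffice is $\mathcal{NP}$-complete, and their heuristics may return no feasible solution at all. We ask whether the problem becomes tractable when the planner may build more rings than necessary.

We give a deterministic polynomial-time algorithm that finds a feasible solution with at most three rings whenever one with two rings exists. The demands are arbitrary and no capacity is exceeded. The algorithm uses semidefinite programming, and its running time has a very large exponent. The result is sharp in two ways. If three rings are known to suffice, it is $\mathcal{NP}$-hard to find a feasible solution with any number of rings. The same is true for two rings if the federal ring is smaller than the others by any fixed factor.

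## 1 Introduction

In a two-level SONET network, every customer site belongs to one local ring, and traffic between local rings passes over a *federal ring*. The sites are the nodes of a graph $G=(V,E)$, and the integer $d_{uv}\ge 0$ is the demand between sites $u$ and $v$. A local ring carries every demand that involves one of its sites. Thus, the *load* of a ring $R\subseteq V$ is

$$\sum_{(u,v)\in E,\ \{u,v\}\cap R\neq\emptyset} d_{uv}.$$

The load of the federal ring is the total demand between different local rings. A partition of $V$ into rings is *feasible* if no load, including the federal load, exceeds a common capacity $B$. The *SONET Ring Assignment Problem* (SRAP) of Goldschmidt, Laugier and Olinick [GLO03] asks for a feasible solution with as few rings as possible. The federal ring is not included in the count.

In bin packing, extra bins make it easy to find a feasible solution. The effect of extra rings is less clear, since splitting an overloaded ring moves traffic onto the federal ring. In this paper we determine when extra rings help.

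### 1.1 Some Related Literature

It is shown in [GLO03] that deciding whether two rings suffice is $\mathcal{NP}$-complete. That paper also gives integer programs and three greedy heuristics. Its performance bound applies only when a heuristic happens to return a feasible solution, and its authors ask what can be inferred about the optimal number of rings when this does not happen. Later work includes the metaheuristics of Aringhieri and Dell'Amico [AD05] and of Pelleau, Van Hentenryck and Truchet [PVT09], and the column generation method of Macambira, Maculan and de Souza [MMS06]. We know of no earlier polynomial-time algorithm that is guaranteed to find a feasible solution, with any number of rings, when two rings suffice.

Approximation algorithms for related partitioning problems often allow the capacities to be exceeded (see, for example, Bansal et al. [BFK+14]). We keep the capacities and relax the number of parts, as is done in approximate graph coloring.

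Our main tool is the method of Raghavendra and Tan [RT12] for bisection problems. They condition a solution of a semidefinite hierarchy until its variables are nearly uncorrelated, an idea found concurrently by Barak, Raghavendra and Steurer [BRS11]. They then apply a version of the Goemans–Williamson rounding [GW95] that preserves the mean of each variable. They show that an edge cut with probability $x$ in the relaxation is cut with probability $O(\sqrt x)$ by the rounding. We need a bound with small explicit constants, and we prove one in Section 4. Our derandomization sums independent copies of a vector with limited independence, as in Kane [Kan11].

### 1.2 The Spare Ring Problem

For a fixed integer $k\ge2$ and a fixed $\ell$ with $k\le\ell\le\infty$, our question can be stated as follows.

**$(k,\ell)$ Spare Ring Problem**
**Instance:** An SRAP instance that has a feasible solution with at most $k$ rings. The solution is not given.
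**Task:** Find a feasible solution with at most $\ell$ rings.

We show that this problem is solvable in polynomial time when $k=2$ and $\ell\ge3$, and is $\mathcal{NP}$-hard in every other case. In particular, one spare ring removes the difficulty from the instances used in [GLO03] to prove that SRAP is hard.

Section 2 restates the capacity constraints in terms of induced subgraphs. The hardness results are proved in Section 3. In Section 4 we derive two bounds on the loss caused by rounding. The algorithm is presented in Section 5.

## 2 Induced-Weight Formulation

We first observe that the two merging heuristics of [GLO03] can fail when two rings suffice. Both start with one ring per site and merge rings as long as the merged ring has load at most $B$. The edge-based heuristic gives priority to the heaviest edge between two rings, and the cut-based heuristic to the heaviest cut.

Take two copies of $K_4$ with edges of weight 3, join them by a perfect matching with edges of weight 4, and let $B=34$. The two copies form a feasible solution. Both heuristics form the four matched pairs and then stop, since the union of two pairs has load 38. The federal load is 36, so the result is infeasible.

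We now define some notation. Let $e(X)$ be the weight of the edges with both endpoints in $X$. Let $d(u,X)=\sum_{v\in X}d_{uv}$ and $W_u=d(u,V)$. Put $t=e(V)-B$. If $t\le0$, one ring suffices, so assume that $t>0$. The load of a ring $R$ is $e(V)-e(V\setminus R)$. Therefore, a feasible two-ring solution is a partition $(S_1,S_2)$ with

$$e(S_1)\ge t,\qquad e(S_2)\ge t. \tag{1}$$

We say that two disjoint sets $R_1,R_2$ form a *good pair* if

$$e(V\setminus R_1)\ge t,\qquad e(V\setminus R_2)\ge t,\qquad e(R_1)+e(R_2)\ge t. \tag{2}$$

**Lemma 2.1** *If $(R_1,R_2)$ is a good pair, then $R_1$, $R_2$ and $R_3=V\setminus(R_1\cup R_2)$ form a feasible solution (empty rings are discarded).*

**Proof**

The first two inequalities of (2) bound the loads of $R_1$ and $R_2$. An edge inside $R_1$ or inside $R_2$ is carried by neither $R_3$ nor the federal ring. Hence each of these two rings has load at most $e(V)-t=B$. ■

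The solution (1) keeps at least $2t$ units of traffic inside its rings, while a good pair needs to keep only $t$. The algorithm will give up some internal traffic in order to meet the first two constraints exactly.

Conditions (1) and (2) are unchanged if we hold $t$ fixed and replace each $d_{uv}$ by $\min(d_{uv},t)$. After dividing by $t$, we may therefore assume that

$$t=1,\qquad d_{uv}\le1\quad\forall (u,v)\in E. \tag{3}$$

We write $D=e(V)$ for the total weight after this normalization.

## 3 Complexity of the Spare Ring Problem

In this section we allow the federal ring to have capacity $\beta B$, so that SRAP is the case $\beta=1$. We use the following problem, which is $\mathcal{NP}$-complete [GJS76].

**Graph Bisection Problem**
**Instance:** A graph $G_0$ with $n$ nodes ($n$ even) and $m$ edges, and an integer $0\le\kappa\le m$.
**Question:** Can the nodes be split into two sets of size $n/2$ with at most $\kappa$ edges between them?

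**Theorem 3.1** *Fix an integer $k\ge2$ and a rational $\beta$ with $0<\beta<k/2$. If the federal ring has capacity $\beta B$, it is $\mathcal{NP}$-hard to distinguish instances that have a feasible solution with $k$ rings from instances that have no feasible solution.*

**Proof**

Give the edges of $G_0$ weight 1, and let $w=m+1$ and $J=3nw/2+m$. Add terminals $s_1,\dots,s_k$, joined to each other by edges of weight $N$. Attach a new leaf to each terminal by an edge of weight $P$. Join every node of $G_0$ to both $s_1$ and $s_2$ by edges of weight $w$. Define $B$ and $P$ by

$$\beta B=\binom k2N+nw+\kappa,\qquad B=(k-1)N+P+J.$$

The coefficient of $N$ in $P$ is $(k-1)\left(\frac{k}{2\beta}-1\right)>0$, so we can choose an integer $N=O(J)$ for which $P>J$. Multiplying all the data by a constant makes them integral.

Suppose the bisection exists. Give each terminal and its leaf a ring, and add the two halves of $G_0$ to the rings of $s_1$ and $s_2$. Every local load is at most $(k-1)N+P+nw+nw/2+m=B$, and the federal load is at most $\beta B$.

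Now consider a feasible solution with any number of rings. A ring containing two terminals would have load at least $(k-1)N+2P>B$, so the terminals are in different rings. The federal ring therefore carries all the edges of weight $N$, and at least one edge of weight $w$ for each node of $G_0$. Its remaining capacity is $\kappa<w$. Thus, every node of $G_0$ is in the ring of $s_1$ or $s_2$, and at most $\kappa$ edges of $G_0$ are cut. If either ring contained more than $n/2$ nodes of $G_0$, its load would be at least $(k-1)N+P+3nw/2+w>B$. Hence the solution gives the required bisection. ■

**Corollary 3.1** *The $(k,\ell)$ Spare Ring Problem is $\mathcal{NP}$-hard whenever $k\ge3$, even for $\ell=\infty$. It is also $\mathcal{NP}$-hard for $k=2$ and every $\ell$ if the federal capacity is reduced to $\beta B$ for a fixed rational $0<\beta<1$.*

## 4 Upper Bounds on the Rounding Loss

In this section we prove two numerical lemmas. The first bounds the traffic that is cut by Gaussian rounding. The second bounds the internal traffic that is lost when sites are then removed to restore the loads.

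Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $0\le x\le1$, define

$$F(x)=\min\left\{\frac8{75}+\frac{4x}3,\ \ \frac16+x,\ \ \frac{1+2x}3\right\}.$$

This function is concave and satisfies $F(x)\ge x$. It also satisfies

$$1-F(x)\ \ge\ 1.004\cdot\frac{8(1-x)}{(3+x)^2}. \tag{4}$$

The right side of (4) is convex on $[0,1]$, so it suffices to check the endpoints $x=0,\,0.18,\,0.5,\,1$ of the linear pieces of $F$. At the first three, the numbers $0.893$, $0.653$ and $0.333$ lie between the two sides. At $x=1$ both sides vanish.

**Lemma 4.1** *Let $\xi_1,\xi_2$ be 0–1 random variables with means $a_1,a_2\in(0,1)$ and correlation coefficient $\rho$, and let $x=\Pr(\xi_1\ne\xi_2)$. Let $g_1,g_2$ be jointly normal, standard, and have correlation $\rho$. If $q$ is the probability that exactly one of the events $g_i\le\Phi^{-1}(a_i)$ occurs, then $q\le F(x)$.*

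**Proof**

We use two classical facts about $g_1$ and $g_2$. The correlation between a function of $g_1$ and a function of $g_2$ is at most $|\rho|$ in absolute value (Gebelein's inequality). The probability that both events occur is nondecreasing in $\rho$ (Slepian's inequality). If $\rho<0$, the first fact gives $q\le x\le F(x)$. So let $\rho=\cos\theta$ with $0\le\theta\le\pi/2$.

Write $a_i=\sin^2\psi_i$, where we may assume $0<\psi_1\le\psi_2<\pi/2$. Put $\omega=\psi_2-\psi_1$, $\lambda=\sin\omega$ and $\mu=\sin(\psi_1+\psi_2)$. Then

$$a_1+a_2-2a_1a_2=\frac{\lambda^2+\mu^2}2,\qquad \sqrt{a_1(1-a_1)a_2(1-a_2)}=\frac{\mu^2-\lambda^2}4.$$

Consequently,

$$x=\lambda^2\cos^2\frac\theta2+\mu^2\sin^2\frac\theta2,\qquad \lambda\mu=a_2-a_1\le x. \tag{5}$$

Let $Z$ be standard normal. We claim that $f(z)=\mathbf E|z+Z|$ satisfies

$$f(z)^2\le z^2+2/\pi. \tag{6}$$

We have $f'(0)=0$ and $f''=2\phi\le f(0)=\sqrt{2/\pi}$. Hence $f(z)\le\sqrt{2/\pi}\,(1+z^2/2)$, which gives (6) for $|z|\le1$. For $|z|\ge1$, we have $f(z)=\mathbf E\max(|z|,|Z|)\le|z|+1/(4|z|)$, and so $f(z)^2\le z^2+9/16$. This proves (6).

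For $0\le\tau\le1$, let $\psi=\psi_1+\tau\omega$ and $s(\tau)=\Phi^{-1}(\sin^2\psi)$, and consider the half-plane

$$K_\tau=\{(z_1,z_2): z_1\cos\tau\theta+z_2\sin\tau\theta\le s(\tau)\}.$$

The standard Gaussian measure of the symmetric difference $K_0\triangle K_1$ is $q$. Using coordinates aligned with $K_\tau$, we find that for small $h>0$ the measure of $K_\tau\triangle K_{\tau+h}$ is

$$\mathbf E\left|\Phi\!\left(\frac{s(\tau+h)-Z\sin h\theta}{\cos h\theta}\right)-\Phi(s(\tau))\right|=h\,\phi(s)\,\mathbf E|s'-\theta Z|+O(h^2),$$

uniformly in $\tau$. The triangle inequality and (6) now give

$$q\le\int_0^1\sqrt{(\phi(s)s')^2+\tfrac2\pi\,\phi(s)^2\theta^2}\ d\tau.$$

Here $\phi(s)s'=\omega\sin2\psi$. Comparing the Gaussian measures of a centered square and its circumscribed disc gives $(2\Phi(s)-1)^2\le1-e^{-s^2}$, that is, $2\pi\phi(s)^2\le\sin^22\psi$. Therefore,

$$q\le\sqrt{\omega^2+\theta^2/\pi^2}\int_0^1\sin2\psi\,d\tau=\mu\,\frac{\sin\omega}{\omega}\sqrt{\omega^2+\theta^2/\pi^2},$$

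where $\sin\omega/\omega$ is read as 1 when $\omega=0$.

Since $\theta\le\pi/2$, we have $\theta^2/\pi^2\le\frac12\sin^2\frac\theta2$ and $\cos^2\frac\theta2\ge\frac12$. Using (5) and $\mu\le1$, we obtain

$$q^2\le\lambda^2\mu^2+\frac{\mu^2}2\sin^2\frac\theta2\le\lambda^2\mu^2+\frac x2-\frac{\lambda^2}4\le\frac x2+\frac{3x^2}4. \tag{7}$$

The squares of the first two linear functions defining $F$ exceed the right side of (7) by

$$\frac{37}{36}x^2-\frac{97}{450}x+\frac{64}{5625}\qquad\text{and}\qquad\left(\frac x2-\frac16\right)^2,$$

respectively. The first quadratic has negative discriminant, so both are nonnegative. The third linear function matters only for $x\ge1/2$. In that range, Slepian's inequality and (5) give

$$q\le\frac{\lambda^2+\mu^2}2\le\frac{1+\lambda^2\mu^2}2\le\frac{1+x^2}2\le\frac{1+2x}3.$$

■

In the next lemma, $A_i$ represents the traffic inside side $i$ of a relaxed solution, and $c$ the traffic between the sides. Rounding changes these to $A_i-L$ and $c+2L$. Each site on side $i$ is then kept with probability $p_i$.

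**Lemma 4.2** *Let $A_1,A_2,c\ge0$, $M=A_1+A_2+c$ and $L\le\min(A_1,A_2)$. If $M>0$, suppose that $c+2L\le M\,F(c/M)$. Then there are $p_1,p_2\in[\frac12,1]$, at least one of which is at least $\frac34$, such that*

$$p_i(2A_i+c)-p_i^2(A_i-L)\le A_i+c\qquad(i=1,2), \tag{8}$$

$$p_1^2(A_1-L)+p_2^2(A_2-L)\ge0.502\,(A_1+A_2). \tag{9}$$

**Proof**

If $L\le0$, take $p_1=p_2=1$. Suppose that $L>0$. With the subscripts dropped, (8) is equivalent to

$$Lp^2-c(1-p)-A(1-p)^2\le0, \tag{10}$$

and the left side is increasing in $p$ on $[0,1]$. Equality holds for $p=1-1/\nu$ when $A=L(\nu-1)^2-c\nu$.

Let $\gamma=1+c/(2L)$. As $\nu$ runs through $[2\gamma,\infty)$, this value of $A$ increases from $L$ to $\infty$. Thus, for $A\ge L$, equality in (10) defines an increasing function $p(A)\ge1/2$. We take $p_i=p(A_i)$.

Let $r(A)=p(A)^2(A-L)$. Equality in (8) gives

$$A-r(A)=\frac{2A+c}{\nu}=2L\left(\nu-2+\frac\gamma\nu\right)-2c.$$

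Since $dA/d\nu=2L(\nu-\gamma)$, it follows that

$$1-r'(A)=\frac{1-\gamma/\nu^2}{\nu-\gamma}=\frac1\nu+\frac{\gamma}{\nu^2}\cdot\frac{\nu-1}{\nu-\gamma}.$$

This is decreasing in $\nu$ because $\gamma\ge1$. Hence $r$ is convex. With $\bar A=(A_1+A_2)/2$, it now suffices to show that $p(\bar A)\ge3/4$ and $r(\bar A)\ge0.502\bar A$.

Let $x=c/M$, so that $2\bar A=M(1-x)$. By (4),

$$\bar A-L\ \ge\ \frac M2\,(1-F(x))\ \ge\ 1.004\cdot\frac{8\bar A}{(3+x)^2}.$$

Put $p_0=1-0.249(1-x)$, which is at least $(3+x)/4$. Then

$$p_0^2(\bar A-L)\ \ge\ 0.502\bar A\ =\ p_0(2\bar A+c)-(\bar A+c).$$

So $p_0$ satisfies (10) for $A=\bar A$. Therefore $p(\bar A)\ge p_0\ge3/4$ and $r(\bar A)\ge0.502\bar A$. ■

## 5 A Three-Ring Algorithm

In this section we show how to find a good pair. We assume (3), and we fix a partition $(S_1,S_2)$ that satisfies (1) but is not known to the algorithm.

For $H,X\subseteq V$, let $c_H(X)$ be the weight of the edges that meet $X$ and do not meet $H$. This is the load added when $X$ joins the ring $H$, and it is monotone and subadditive in $X$. Let $b_H=e(V\setminus H)-1$ be the *residual capacity* of $H$. For $X\supseteq H$,

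$$e(V\setminus X)\ge1\iff c_H(X)\le b_H. \tag{11}$$

We will use the fact that a polynomial-size sample space of unbiased, 4-wise independent signs can be constructed in polynomial time [ABI86].

### 5.1 The Knapsack Step

**Lemma 5.1** *Given sets $H\subseteq Y$ with $H\subseteq S_1$, $e(Y)\ge1$ and $c_H(Y)\le\max(b_H,1/5)$, we can find a good pair in polynomial time.*

**Proof**

Write $b=b_H$. If $c_H(Y)\le b$, then $(Y,V\setminus Y)$ is good. Otherwise, $b<c_H(Y)\le1/5$.

Consider a knapsack of capacity $b$. Its items are the nodes $u\notin H$ with $c_H(\{u\})\le b$. Item $u$ has size $c_H(\{u\})$ and profit $d(u,H)$. By (11), $c_H(S_1)\le b$. Thus, all nodes of $S_1\setminus H$ are items, and their total size is at most $2b$. Their total profit $\Pi$ satisfies

$$e(H)+\Pi=e(S_1)-e(S_1\setminus H)\ge1-b.$$

The fractional knapsack optimum is at least $\Pi/2$, and the greedy optimum has at most one fractional item. Taking either that item or the whole items, we obtain a set $X$ with $c_H(X)\le b$ and profit at least $\Pi/4$.

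Let $R_1=H\cup X$ and $R_2=V\setminus(X\cup Y)$. The first inequality of (2) follows from (11), and the second from $e(Y)\ge1$. The third holds because

$$e(R_1)\ge\frac{1-b}4\ge\frac15,\qquad e(R_2)\ge(1+b)-c_H(X)-c_H(Y)\ge\frac45.$$

■

### 5.2 Large Total Demand

**Lemma 5.2** *If $D>120$, we can find a good pair in polynomial time.*

**Proof**

Suppose first that $W_v\ge24$ for some node $v$. By symmetry, assume that $v\in S_1$, and let $H=\{v\}$. Since all weights are at most 1, we can greedily form twelve disjoint sets $Z\subseteq V\setminus H$, each with $1\le d(v,Z)<2$. An edge meets at most two of them, so one of them satisfies

$$c_H(Z)\le\frac{1+b_H}6\le\max(b_H,1/5).$$

Lemma 5.1 applies with $Y=H\cup Z$.

Now suppose that $W_v<24$ for all $v$. Choose a set $X$ using 4-wise independent unbiased signs. Then $e(X)$ has mean $D/4$ and variance

$$\frac1{16}\left(\sum_vW_v^2+\sum_{(u,v)\in E}d_{uv}^2\right)\le\frac{49D}{16}.$$

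By Chebyshev's inequality, $\Pr(e(X)<1)\le49D/(D-4)^2<1/2$. The same holds for $V\setminus X$. Hence $(X,V\setminus X)$ is good for some point of the sample space. ■

From now on we assume that $D\le120$. Let $\varepsilon\le0.01$ be an absolute constant, with $1/\varepsilon$ an integer, to be fixed in Section 5.5. Call a node $u$ *heavy* if $W_u>\varepsilon$ and *light* otherwise. There are at most $240/\varepsilon$ heavy nodes, so we can try all their partitions into two sets. We may therefore assume that the set $H_i$ of heavy nodes in $S_i$ is known. Write $c_i=c_{H_i}$ and $b_i=b_{H_i}$, and let $\eta=10^{-9}$.

### 5.3 Small Residual Capacity

The rounding in Section 5.5 makes small additive errors. We must therefore deal separately with a ring that has almost no residual capacity.

**Lemma 5.3** *If $\min(b_1,b_2)\le\eta$, we can find a good pair in polynomial time.*

**Proof**

Assume that $b_1\le\eta$. By linear programming, find $a\in[0,1]^V$, equal to 1 on $H_1$ and to 0 on $H_2$, such that

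$$\sum_{(u,v)\in E(G-H_1)}d_{uv}\max(a_u,a_v)\le b_1,\qquad \sum_{(u,v)\in E(G-H_2)}d_{uv}\max(1-a_u,1-a_v)\le b_2.$$

The incidence vector of $S_1$ shows that a solution exists. Let $m=10^4$, $Y_0=\{u:a_u\ge m^{-2}\}$ and $X=V\setminus Y_0$. Then $H_1\subseteq Y_0$, $H_2\subseteq X$, and

$$c_1(Y_0)\le m^2\eta=0.1,\qquad (1-m^{-2})\,c_2(X)\le b_2.$$

The nodes of $X\setminus H_2$ are light. Divide them greedily into $m$ groups so that the sum of the $W_u$ in each group is at most $240/m+\varepsilon$. For each edge counted in $c_2(X)$, some union of two groups contains all its endpoints in $X$. There are fewer than $m^2$ such unions, so one of them, say $Z$, satisfies

$$c_2(X\setminus Z)\le(1-m^{-2})\,c_2(X)\le b_2.$$

By (11), the set $Y=Y_0\cup Z$ has $e(Y)\ge1$. Also, $c_1(Y)\le0.1+480/m+2\varepsilon<1/5$. Lemma 5.1 applies with $H=H_1$. ■

### 5.4 The Semidefinite Relaxation

The next lemma is the conditioning argument of [BRS11] and [RT12], adapted to our constraints. The value $x_u=1$ stands for side 1 and $x_u=0$ for side 2.

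**Lemma 5.4** *In polynomial time we can compute, for each pair of nodes, a joint distribution of 0–1 variables $(x_u,x_v)$ with the following properties.*

1. *The mean $a_u$ of $x_u$ does not depend on $v$. It is 1 on $H_1$ and 0 on $H_2$.*
2. *The covariance matrix $C$, with $C_{uu}=a_u(1-a_u)$, is positive semidefinite.*
3. *For $j=0,1$, we have $\sum_{(u,v)\in E}d_{uv}\Pr(x_u=x_v=j)\ge1-\varepsilon$.*
4. *The quantity $\Gamma=\sum_{u,v}W_uW_vC_{uv}^2$ is at most $\varepsilon$.*

**Proof**

Fix the heavy variables at their prescribed values, and let $r=7200/\varepsilon$. We seek a linear functional $\tilde{\mathbf E}$, with $\tilde{\mathbf E}1=1$, on the polynomials of degree at most $r+2$ in the light variables, reduced by $x_u^2=x_u$. For an assignment $\alpha$ of values to $|\alpha|$ light variables, let $\chi_\alpha$ be its indicator polynomial. Put $Q_1=\sum_E d_{uv}x_ux_v$ and $Q_2=\sum_E d_{uv}(1-x_u)(1-x_v)$. We require

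$$\tilde{\mathbf E}\chi_\alpha\ge0\qquad\forall\,|\alpha|\le r+2, \tag{12}$$

$$\big(\tilde{\mathbf E}[\chi_\alpha x_ux_v]\big)_{u,v}\succeq0\qquad\forall\,|\alpha|\le r, \tag{13}$$

$$\tilde{\mathbf E}[\chi_\alpha(Q_i-1)]\ge-\varepsilon2^{-r-1}\qquad\forall\,|\alpha|\le r,\ i=1,2. \tag{14}$$

The matrix in (13) is indexed by the light nodes not assigned by $\alpha$, together with an index 0 for which $x_0=1$.

Consider the distribution that is uniform on all assignments with probability $\varepsilon2^{-r-2}$, and is the incidence vector of $S_1$ otherwise. Its expectation functional satisfies (12)–(14), with all slacks and eigenvalues at least inverse polynomial in $|V|$. Thus the feasible region, which lies in a unit cube, contains a ball of inverse polynomial radius. The ellipsoid method finds a rational feasible point in polynomial time [GLS88].

By (12), $\tilde{\mathbf E}$ defines consistent distributions on sets of at most $r+2$ light variables. Condition them on an assignment $\alpha$ with $|\alpha|\le r$ and positive probability. Property 1 holds, and property 2 follows from (13) by taking a Schur complement. By (14), property 3 holds if $\alpha$ has probability at least $2^{-r-1}$.

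To obtain property 4, repeatedly choose a node $u$ with probability $W_u/(2D)$, sample $x_u$, and condition on its value. For a given $u$, the expected decrease in the variance of $x_v$ is $C_{uv}^2/C_{uu}\ge4C_{uv}^2$ (both sides are read as zero if $C_{uu}=0$). The sum $\sum_vW_vC_{vv}$ starts at no more than 60, and each step decreases it by at least $2\Gamma/D\ge\Gamma/60$ in expectation. Hence $\mathbf E\Gamma\le3600/r$ before one of the first $r$ steps.

The nodes are chosen independently of the sampled values, so this bound also holds for conditioning on some fixed set of at most $r$ light nodes. The assignments to this set that have probability at least $2^{-r-1}$ carry at least half of the probability. One of them therefore has $\Gamma\le7200/r=\varepsilon$. We find it by enumeration. ■

### 5.5 Large Residual Capacity

**Lemma 5.5** *If $\varepsilon$ is a sufficiently small absolute constant and $\min(b_1,b_2)>\eta$, we can find a good pair in polynomial time.*

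**Proof**

We describe a random pair, show that it satisfies the constraints with room to spare in expectation, and then remove the randomness.

*Rounding.* Take the distributions of Lemma 5.4. For the nodes with $0<a_u<1$, choose unit vectors $z_u$ with $z_u\cdot z_v=C_{uv}/\sqrt{C_{uu}C_{vv}}$. Give each remaining node a unit vector $z_u$ in a new orthogonal direction. Let $g$ be a standard Gaussian vector. As in [RT12], put $u$ on side 1 if $g\cdot z_u\le\Phi^{-1}(a_u)$, and on side 2 otherwise.

Node $u$ is on side 1 with probability $a_u$. In particular, $H_i$ is on side $i$. If an edge has an endpoint with $a_u\in\{0,1\}$, then the sides of its endpoints have exactly the distribution given by the relaxation.

Call an edge light if both its endpoints are light. Under the relaxation, let $A_i$ be the expected weight of the light edges inside side $i$, and let $c$ be the expected weight of the light edges between the sides. Write the latter expectation under the rounding as $c+2L$. Since the means $a_u$ are preserved, the rounding puts light edges of expected weight $A_i-L$ inside side $i$. Hence $L\le\min(A_1,A_2)$. Lemma 4.1 and the concavity of $F$ give the remaining hypothesis of Lemma 4.2. Let $p_1,p_2$ be the numbers that lemma provides.

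Form $R_i$ from side $i$ by keeping $H_i$ and keeping each light node independently with probability $p_i$. The expected weight of the light edges meeting $R_i$ is

$$(2p_i-p_i^2)(A_i-L)+p_i(c+2L),$$

which is at most $A_i+c$ by (8). Any other edge meets $R_i$ with at most the probability that it meets side $i$ in the relaxation. An edge that avoids $H_i$ either meets side $i$ or lies inside the other side, and all edges inside the other side avoid $H_i$. By property 3, therefore,

$$\mathbf E\,c_i(R_i)\le e(V\setminus H_i)-(1-\varepsilon)=b_i+\varepsilon.$$

Let $h_i$ be the expected weight of the edges inside side $i$ that have a heavy endpoint. Property 3 gives $h_i+A_i\ge1-\varepsilon$. Assume by symmetry that $p_1\ge3/4$. By (9),

$$\mathbf E[e(R_1)+e(R_2)]\ge\tfrac34h_1+\tfrac12h_2+0.502(A_1+A_2)\ge1.002(1-\varepsilon).$$

Finally, discard each remaining light node independently with probability $\zeta=10^{-4}$. An edge counted in $c_i(R_i)$ meets $R_i$ only in light nodes, so it ceases to be counted with probability at least $\zeta^2$. An edge inside $R_i$ survives with probability at least $(1-\zeta)^2$. The resulting pair satisfies

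$$\mathbf E\,c_i(R_i)\le b_i-\zeta^2\eta+\varepsilon,\qquad \mathbf E[e(R_1)+e(R_2)]\ge1.001(1-\varepsilon). \tag{15}$$

*Derandomization.* In what follows, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly over all instances. Give every node a second unit vector $z'_u$, orthogonal to all the other vectors. We may then regard a light node on side $i$ as kept when $g\cdot z'_u\le\Phi^{-1}((1-\zeta)p_i)$. Thus $g$ determines the ring ($R_1$, $R_2$ or $R_3$) of every node.

Define a *discrete experiment* by replacing $g$ with $\varepsilon(\sigma_1+\dots+\sigma_N)$. Here $N=\varepsilon^{-2}$, and the $\sigma_j$ are independent copies of a vector of 4-wise independent unbiased signs. The heavy nodes are placed directly. The vectors $z_u,z'_u$ are replaced by rational vectors within distance $\varepsilon$. Each threshold $\Phi^{-1}(a)$ is replaced by a rational $s$ with $|\Phi(s)-a|\le2\varepsilon$. Since this accuracy suffices, we need not compute $p_1$ and $p_2$, and can instead try all multiples of $\varepsilon$. All outcomes can be listed in polynomial time.

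We make two claims.

(a) The joint distribution of the rings of any four nodes differs by $o(1)$ between the two experiments.

(b) Suppose that edges $f,f'$ have no common light endpoint and that $|C_{uv}|\le\varepsilon^{1/3}$ for all $u\in f$, $v\in f'$. Then, in the Gaussian experiment, the rings of the endpoints of $f$ are within $o(1)$ of being independent of those of $f'$.

If either claim failed, there would be a sequence of counterexamples with $\varepsilon\to0$ and discrepancy bounded away from zero. Each involves at most four nodes and eight vectors. Pass to a subsequence on which the pattern of heavy and coinciding nodes is fixed, and on which the Gram matrices, the means $a_u$ and the numbers $p_i$ converge.

Since $\mathbf E(\sigma_j\cdot z)^2=\|z\|^2$ and $\mathbf E(\sigma_j\cdot z)^4\le3\|z\|^4$ for every $z$, Lyapunov's central limit theorem applies to every linear combination of the projections. So the projections converge in distribution to the same Gaussian vector in both experiments. The thresholds have the same limits in $[-\infty,\infty]$, and each limiting coordinate has a continuous distribution. Hence the ring distributions have the same limit, which proves (a).

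For (b), a node whose $a_u$ tends to 0 or 1 has a fixed side in the limit. For any other $u\in f$ and $v\in f'$, we have $z_u\cdot z_v\to0$. The vectors $z'_u$ are orthogonal to all the others. The limiting rings for $f$ and for $f'$ are therefore independent, which proves (b).

By property 4, the sum of $d_fd_{f'}$ over the ordered pairs of edges to which (b) does not apply is at most

$$\sum_{u\text{ light}}W_u^2+\varepsilon^{-2/3}\,\Gamma\le240\varepsilon+\varepsilon^{1/3}.$$

Each of $c_1(R_1)$, $c_2(R_2)$ and $e(R_1)+e(R_2)$ has the form $\sum_fd_fI_f$, where the indicator $I_f$ depends only on the rings of the endpoints of $f$. Since $D\le120$, claim (b) shows that each has variance $o(1)$ in the Gaussian experiment. By (a), passing to the discrete experiment changes their means and variances by $o(1)$.

By Chebyshev's inequality, some discrete outcome has all three quantities within $o(1)$ of the expectations in (15). Since $\zeta$ and $\eta$ do not depend on $\varepsilon$, we can fix $\varepsilon$ so small that this outcome has $c_i(R_i)\le b_i$ and $e(R_1)+e(R_2)\ge1$. By (11), it is a good pair. ■

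### 5.6 The Complete Algorithm

The steps are collected below. Each procedure is stopped if it cannot continue or exceeds its polynomial time bound. This may happen when the partition of the heavy nodes is wrong or no two-ring solution exists.

**Algorithm Spare Ring**

```
If e(V) ≤ B Then return the single ring V
Normalize the weights as in (3)
If D > 120 Then
    List the pairs produced by Lemma 5.2
Else
    For each partition (H1, H2) of the heavy nodes
        If min(b1, b2) ≤ η Then
            List the pair produced by Lemma 5.3
        Else
            List the pairs produced by Lemma 5.5
If some listed pair (R1, R2) is good Then
    Return R1, R2 and V \ (R1 ∪ R2)
Else
    Report that two rings do not suffice
```

**Theorem 5.1** *There is a deterministic polynomial-time algorithm that, given any SRAP instance, either returns a feasible solution with at most three rings or correctly reports that no feasible solution has at most two rings.*

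**Proof**

Algorithm Spare Ring makes a bounded number of calls to polynomial-time procedures, and it checks (2) in exact arithmetic. By Lemma 2.1, every solution it returns is feasible. Suppose that two rings suffice and one does not. If $D>120$, Lemma 5.2 produces a good pair. Otherwise, one iteration uses the correct partition of the heavy nodes, and Lemma 5.3 or Lemma 5.5 produces a good pair. ■

The case $k=\ell=2$ is $\mathcal{NP}$-hard by [GLO03]. Together with Corollary 3.1, this gives the classification announced in Section 1.2.

**Corollary 5.1** *Suppose that $\mathcal P\ne\mathcal{NP}$. For an integer $k\ge2$ and $k\le\ell\le\infty$, the $(k,\ell)$ Spare Ring Problem is solvable in polynomial time if and only if $k=2$ and $\ell\ge3$.*

## 6 Conclusions

We have shown that one spare ring makes SRAP tractable when two rings suffice, and that the problem stays $\mathcal{NP}$-hard with any number of spare rings when three suffice. This also limits what can be learned from a heuristic's failure to find a feasible solution. Failure of the merging heuristics does not rule out two rings, while failure of Algorithm Spare Ring does. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial-time heuristic whose failure always rules out three.

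The algorithm is not practical. Its exponent depends on a very small constant $\varepsilon$, which we have not estimated. It would be useful to obtain the same guarantee from one semidefinite program of ordinary size or from an eigenvector computation.

Another direction for future research is a larger federal ring. In a solution with $k$ rings, every unit of federal traffic is also carried by two local rings, so a federal capacity of $kB/2$ is always sufficient. Theorem 3.1 shows that spare rings do not help at any fixed fraction below this capacity. Theorem 5.1 shows that for $k=2$ they help as soon as it is reached. We do not know whether the same is true for $k=3$ and a federal capacity of $3B/2$.
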